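# Chasing Subspaces Competitively on Every Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lines can be chased with the distance between the algorithm and the adversary as the potential function. The resulting algorithms are competitive on every interval of time, against an optimum that starts where the algorithm stood when the interval began. We ask whether this property is special to lines, and show that it is not. We give a deterministic algorithm for chasing $k$-dimensional affine subspaces, in any ambient dimension, that is $\mathrm{poly}(k)$-competitive on every interval. In fact any online algorithm can be given this property at a factor $1+\epsilon$ in its total cost, so the overall competitive ratio remains $O(k)$. For arbitrary convex bodies in $d$ dimensions we obtain the ratio $O(d^2\log n\,(\log\log n)^2)$ on every interval of $n$ requests, together with the optimal overall ratio $O(d)$.

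## 1 Introduction

We work in Euclidean space $\mathbb R^d$ with norm $|\cdot|$.

**Convex Body Chasing:** An online algorithm starts at $x_0$. In step $t$ it sees a nonempty closed convex set $\mathcal F_t$, moves to a point $x_t\in\mathcal F_t$, and pays $|x_t-x_{t-1}|$. It is $c$-competitive if, from every starting point, it pays at most $c$ times the offline optimum, with no additive constant. In *$k$-Subspace Chasing*, where $k\ge1$, every request is an affine subspace of dimension at most $k$.

**Local Competitiveness:** The *window* $(s,t]$ consists of the steps $s+1,\dots,t$. Let $\mathrm{Alg}(s,t)$ be the algorithm's cost in this window. Let $\mathrm{Opt}(s,t)$ be the least cost of serving $\mathcal F_{s+1},\dots,\mathcal F_t$ starting from $x_s$. We call an algorithm *locally $C$-competitive* if on every input
$$\mathrm{Alg}(s,t)\le C\cdot \mathrm{Opt}(s,t)\qquad\text{for all } s<t .$$

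Ordinary competitiveness is the case $s=0$. It allows an algorithm to spend heavily during a quiet period because the optimum spent heavily long before. Local competitiveness rules this out.

The definition comes from the line chasing analysis of Antoniadis, Barcelo, Nugent, Pruhs, Schewior and Scquizzato [1], whose potential function is a constant times the distance between the two players. Local competitiveness is exactly what a potential comparable to this distance proves (Proposition 1). The same paper gives a competitive algorithm for subspaces of any dimension, but by a different method that provides no such potential. This suggests the following question.

*Can planes, and subspaces of higher dimension, be chased by a locally competitive algorithm?*

### 1.1 The History

**Lines:** [11] introduced Convex Body Chasing and gave the first competitive algorithm for lines. [1] gave the distance-based analysis mentioned above, and [5] improved its ratio to 3 using the potential $\sqrt3$ times the distance. The algorithms of [1] and [5] are therefore locally competitive, although neither paper considers this notion.

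**Subspaces and Convex Bodies:** [1] obtained the ratio $2^{O(d)}$ for subspaces, and [6] obtained it for all convex bodies. [3] and [14] improved this to $O(d)$ and $d$ respectively, and [7] proved a matching $\Omega(d)$ lower bound for convex bodies. [2, Theorem 3.1] deduced a $(2k+1)$-competitive algorithm for $k$-Subspace Chasing in any dimension, where the lower bound $\Omega(\sqrt k)$ of [11] applies. All these upper bounds are measured from time 0. We know of no earlier proof of local competitiveness, with any ratio, even for planes in $\mathbb R^3$.

**Guarantees on Intervals:** Regret on every interval is a standard objective in online learning [9, 12], and it has been studied with movement costs [10, 13, 15]. Those guarantees have additive terms that depend on the diameter of the domain and the length of the interval. We borrow two ideas from this literature: running copies of an algorithm with different starting times [9, 12], and merging copies through a chain of pairwise combiners [10, 15]. Combining two chasing algorithms by moving on the segment between them is an idea from [8].

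### 1.2 Our Results

In Section 2 we give a reduction that takes an arbitrary online algorithm $\mathcal A$ and a $c$-competitive algorithm $\mathcal B$. It passes the moves of $\mathcal A$ through a chain of *guards*, each of which runs a copy of $\mathcal B$ from an earlier position.

In Section 3 we answer the question. For every $\epsilon\in(0,1]$ there is a deterministic algorithm for $k$-Subspace Chasing that pays at most $1+\epsilon$ times as much as $\mathcal A$ and is locally
$$O\!\left(\epsilon^{-2}k^7\log^2(2k/\epsilon)\right)\text{-competitive}.$$
The bound does not depend on the ambient dimension, the number of requests, or the aspect ratio. Taking $\mathcal A$ from [2] keeps the overall ratio at $(1+\epsilon)(2k+1)$. We also obtain a locally $\mathrm{poly}(d)$-competitive algorithm for lazy subspaces in the sense of [1].

The difficulty is that windows occur at unboundedly many scales, and protecting each scale adds to the cost at all larger ones. The main step is a rank argument showing that, for fixed $\epsilon$, only $O(k\log 2k)$ scales need protection at a typical moment. It is a quantitative relative of the triangular matrix argument that [4] uses for generalized $k$-server.

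In Section 4 we apply the same reduction to arbitrary convex bodies. There we lose a factor that is nearly logarithmic in the number of requests in the window. We do not know whether this factor can be removed, and we do not claim that the exponent 7 above is optimal.

## 2 Reductions

In this section we first relate local competitiveness to potential functions. We then describe the algorithm and reduce its analysis to a single inequality. Throughout, single points are allowed as requests.

**Proposition 1.** *An algorithm is locally $C$-competitive if and only if there are functions $\Phi_t$, determined by the first $t$ requests, such that $|x_t-y|\le\Phi_t(y)\le C|x_t-y|$ for all $y$, and*
$$|x_t-x_{t-1}|+\Phi_t(y')-\Phi_{t-1}(y)\le C|y'-y|\qquad\text{for all } y\in\mathbb R^d,\ y'\in\mathcal F_t .$$

*Proof.* Given the functions $\Phi_t$, sum the inequality along an optimal path from $x_s$.

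Conversely, let $\Phi_t(y)$ be the infimum of $C\cdot\mathrm{length}(P)-\mathrm{Alg}(s,t)$ over all $s\le t$ and all paths $P$ that start at $x_s$, serve $(s,t]$, and then go to $y$. The choice $s=t$ gives the upper bound. Appending the request $\{y\}$ and applying local competitiveness to $(s,t+1]$ gives the lower bound. Extending $P$ from $y$ to $y'$ gives the displayed inequality. □

Fix parameters $1\ge\eta_1\ge\eta_2\ge\dots>0$, and write $\Delta P_i=P_i-P_{i-1}$. The next lemma follows a path $X$ with little loss, while limiting the total movement in terms of a second path $S$.

**Lemma 1.** *Let $X_i,S_i$ be online sequences of points with $X_0=S_0$. One can choose online a point $Z_i$ on the segment $[X_i,S_i]$ so that, with $h_i=|Z_i-X_i|$,*
$$|\Delta Z_i|+h_i-h_{i-1}\le|\Delta X_i|+2\eta_i|\Delta S_i|, \tag{1}$$
$$\sum_{i\le n}|\Delta Z_i|\le\frac{11}{\eta_n}\sum_{i\le n}|\Delta S_i| . \tag{2}$$

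*Proof.* We maintain a number $u\ge0$, initially 0, and set $Z=\alpha X+\beta S$ with $\alpha=u/(1+u)$ and $\beta=1/(1+u)$. Put
$$N=|X-S|,\qquad q=|Z-S|=\alpha N,\qquad h=|Z-X|=\beta N,\qquad \Psi=2uN-q\ge0 .$$
In step $i$ we first move $X$ and then $S$, keeping $u\le1/\eta$, where $\eta=\eta_i$. Primes denote values after a move, and $m$ is the distance traveled by $Z$ in that move. We use the identity
$$|\theta P-\theta'P'|^2=(\theta|P|-\theta'|P'|)^2+\theta\theta'\big(|P-P'|^2-(|P|-|P'|)^2\big). \tag{3}$$

**$X$ moves a distance $\sigma>0$:** Let $a=(\sigma+N-N')/2\ge0$ and $b=\sigma-a\ge0$, and set
$$u'=\max\Big\{0,\ \frac{u(N-a)-a}{N'+a}\Big\}\le u .$$
We claim that
$$m+h'-h\le\sigma\qquad\text{and}\qquad m+\Psi'-\Psi\le0 . \tag{4}$$
If $u'=0$, then $q\le a$ and $m=q$. The two left sides are $2q+N'-N\le\sigma$ and $2q-2uN\le0$.

Otherwise $uN-u'N'=a(1+u+u')$. Since $N-N'=a-b$, we get
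$$q-q'=\beta\beta'\big(uN-u'N'+uu'(a-b)\big)=a-\alpha\alpha'b .$$
By (3) with the origin at $S$, we have $m^2=(q-q')^2+4\alpha\alpha'ab$. Hence $m=a+\alpha\alpha'b=2a+q'-q$. The left sides in (4) are now $2a+N'-N=\sigma$ and $2a-2a(1+u+u')\le0$.

**$S$ moves a distance $\tau>0$:** Let $u'$ be the largest number with $u'\le1/\eta$ and $u'N'\le uN+4\tau/\eta$. We claim that
$$m+h'-h\le2\eta\tau\qquad\text{and}\qquad m+\Psi'-\Psi\le11\tau/\eta . \tag{5}$$
If $u'=1/\eta$, then $\beta'\le\min\{\beta,\eta\}$ and $m\le(\beta-\beta')N+\beta'\tau$. So $m+h'-h\le\beta'(\tau+N'-N)\le2\eta\tau$.

Otherwise $u'N'=uN+4\tau/\eta$, and
$$h-h'=\beta\beta'\big(4\tau/\eta+(1+u+u')(N-N')\big)\ge\beta\beta'\tau/\eta .$$
By (3) with the origin at $X$, we have $m^2\le(h-h')^2+\beta\beta'\tau^2\le(h-h'+\eta\tau)^2$.

This proves the first inequality in (5). Since $q+h=N$, it implies $m+\Psi'-\Psi\le2\eta\tau+8\tau/\eta+N-N'\le11\tau/\eta$.

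The first inequalities in (4) and (5) give (1). The second ones give (2), because $\Psi$ starts at 0. □

We call $X$ the *input*, $Z$ the *output*, and $h$ the *lag*.

We measure time by the algorithm's own cost, and put $L_t=\mathrm{Alg}(0,t)$. The *span* of a window $(s,t]$ is the real interval $[L_s,L_t]$, and its *size* is $L_t-L_s$.

**Algorithm Description:** We are given an online algorithm $\mathcal A$, a $c$-competitive algorithm $\mathcal B$, both deterministic, and a threshold $K\ge1$. When $\mathcal F_t$ arrives we do the following.

1. Create guard $t-1$. It consists of a copy of $\mathcal B$ started at $x_{t-1}$, whose path we call $S^{t-1}$, and an instance of Lemma 1 with $S=S^{t-1}$ and initial input $x_{t-1}$. Its *budget* is $R_{t-1}=\mathrm{Opt}(t-1,t)$, the distance from $x_{t-1}$ to $\mathcal F_t$.
2. Each guard $e$ with $\mathrm{Opt}(e,t)>R_e$ *dies* permanently, and its budget is frozen. The remaining guards are *alive in step $t$*. They include guard $t-1$.
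3. Give $\mathcal F_t$ to $\mathcal A$ and to the copies of $\mathcal B$ in the living guards. The position of $\mathcal A$ is the new input of the oldest living guard. The output of each living guard is the new input of the next. Guard $e$ uses the parameter $\eta_{t-e}$. The output of guard $t-1$ is $x_t$.
4. Call a window $(s,t]$ of size $w$ *exposed* if $w>K\cdot\mathrm{Opt}(s,t)$ and $R_e<2w$ for all $s\le e<t$. While there is an exposed window, *mark* one. To do so, take the oldest living guard $e\ge s$ with $L_{e+1}>L_s+w/2$, and raise $R_e$ to $4w$.

By convexity $x_t\in\mathcal F_t$. In the last rule guard $t-1$ is always a candidate, and a marked window is no longer exposed. So the algorithm is well defined.

**Analysis:** Define the *overhead* of a window by
$$H(s,t)=\sum_{s\le e<t}\ \sum_{\substack{v\le t\\ e\text{ alive in step }v}}2\eta_{v-e}\,|\Delta S^e_v| .$$

**Lemma 2.** *$\mathrm{Alg}(0,t)$ is at most the cost of $\mathcal A$ in the first $t$ steps plus $H(0,t)$. If guard $s$ is alive in step $t$, then*
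$$\mathrm{Alg}(s,t)\le\frac{11c}{\eta_{t-s}}\,\mathrm{Opt}(s,t)+H(s+1,t).$$

*Proof.* Let guard $s$ be alive in step $t$, and let $Z^s$ be its output. Let $\Xi_v$ be the total lag after step $v$ of the living guards younger than $s$, so that $\Xi_s=0$.

Consider a step $v\in(s,t]$ and a guard $e>s$ that is alive in it. Let $p\ge s$ be the preceding guard that is alive in step $v$. By the triangle inequality, the input of $e$ moves by at most the movement of the output of $p$, plus the lags of the guards between $p$ and $e$ that die in step $v$. Sum (1) over all such $e$. The output of guard $v-1$ moves from $x_{v-1}$ to $x_v$, so the sum telescopes to
$$|\Delta x_v|+\Xi_v-\Xi_{v-1}\le|\Delta Z^s_v|+\sum_{e>s\text{ alive in step }v}2\eta_{v-e}|\Delta S^e_v| .$$
Now sum over $v$, and bound the length of $Z^s$ using (2) and the competitiveness of $\mathcal B$. The first claim follows by the same telescoping, with $\mathcal A$ placed at the head of the chain of all guards. □

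Fix $\epsilon\in(0,1]$. Our goal in Sections 3 and 4 is to choose the parameters so that
$$H(s,t)\le\frac\epsilon2\,\mathrm{Alg}(s,t). \tag{6}$$
If guard $e$ is alive in step $v$ and (6) holds for $(e+1,v]$, then Lemma 2 gives
$$\mathrm{Alg}(e,v)\le\frac{22c}{\eta_{v-e}}\,\mathrm{Opt}(e,v). \tag{7}$$

**Lemma 3.** *Suppose that (6) holds for all windows. Then the algorithm pays at most $1+\epsilon$ times as much as $\mathcal A$, and for all $s<t$,*
$$\mathrm{Alg}(s,t)\le\frac{45cK}{\eta_{t-s}}\,\mathrm{Opt}(s,t).$$

*Proof.* The first claim follows from Lemma 2, since $(1-\epsilon/2)^{-1}\le1+\epsilon$.

For the second, let $\rho=\mathrm{Opt}(s,t)$. We may assume that $\mathrm{Alg}(s,t)>K\rho$. Let $v$ be the first step with $\mathrm{Alg}(s,v)>K\rho\ge K\cdot\mathrm{Opt}(s,v)$. At the end of step $v$ the window $(s,v]$ is not exposed. So some guard $e\in[s,v)$ has $R_e\ge2\mathrm{Alg}(s,v)>2K\rho$. On the other hand,
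$$\mathrm{Opt}(e,t)\le|x_e-x_s|+\rho\le(K+1)\rho<R_e .$$
Thus guard $e$ cannot have died by step $t$. By (7),
$$\mathrm{Alg}(s,t)\le K\rho+\frac{22c}{\eta_{t-s}}(K+1)\rho\le\frac{45cK}{\eta_{t-s}}\rho .\qquad\square$$

For $e<t$, let $o(e,t)=\mathrm{Opt}(e,v)$, where $v\le t$ is the last step in which guard $e$ is alive. The path $S^e$ has length at most $c\cdot o(e,t)$ up to step $t$. The last lemma of this section bounds these quantities in terms of marked windows.

**Lemma 4.** *(a) If the first halves of the spans of two marked windows intersect, then one window has more than twice the size of the other.*

*(b) Let $\ell=\mathrm{Alg}(s,t)$. For each guard $e\in[s,t)$ whose budget has been raised by the end of step $t$, let $W_e$ be the window responsible for the last such raise, and let $w_e$ be its size. Let $G$ be the set of these guards with $w_e\le2\ell$. Then the span of $W_e$ lies in $[L_s-2\ell,L_t]$ for each $e\in G$, and*
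$$\sum_{s\le e<t}o(e,t)\le2\ell+4\sum_{e\in G}w_e .$$

*Proof.* (a) Let the window marked first have size $w$ and raise guard $e$. Let the other be $(s',t']$, of size $w'$. If $s'>e$, then $L_{s'}\ge L_{e+1}$ lies beyond the midpoint of the first span, contrary to the assumption. So $s'\le e<t'$. The second window was exposed when it was marked, so $4w\le R_e<2w'$.

(b) The claim about spans holds because $W_e$ ends in $(s,t]$. Taking budgets at the end of step $t$, we have $o(e,t)\le\min\{R_e,\ell\}$. A guard that has not been raised has $R_e\le|\Delta x_{e+1}|$, so these guards contribute at most $\ell$ in total. A guard in $G$ contributes at most $4w_e$.

It remains to show that at most one guard has $w_e>2\ell$. Suppose that $e<e'$ both do. The final budget of $e$ exceeds $\ell\ge\mathrm{Opt}(e,t)$, so $e$ is alive through step $t$. The midpoint of the span of $W_{e'}$ is less than $L_t-\ell=L_s$. Hence $e$ was a candidate when $W_{e'}$ was marked. This contradicts the choice of $e'$ as the oldest candidate. □

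## 3 Subspace Chasing

In this section every request is an affine subspace of dimension at most $k$. We need the following two-sided lower bound on the offline cost.

**Lemma 5.** *Let $D(z)$ be the least cost of serving a fixed sequence of affine subspaces starting from $z$. For every point $x$ there is a 1-Lipschitz affine function $f$ with $f(x)=D(x)$ and $|f(z)|\le D(z)$ for all $z$.*

*Proof.* Suppose there are $m$ subspaces. Give $(\mathbb R^d)^m$ the norm that sums the Euclidean norms of the components. The vectors $(y_1,y_2-y_1,\dots,y_m-y_{m-1})$, with $y_i$ in the $i$th subspace, form an affine subspace $U$. The distance from $(z,0,\dots,0)$ to $U$ is $D(z)$. By the Hahn–Banach theorem, some 1-Lipschitz affine function $\varphi$ vanishes on $U$ and equals $D(x)$ at $(x,0,\dots,0)$. Take $f(z)=\varphi(z,0,\dots,0)$. □

**Parameters:** Choose $\Lambda=O(\epsilon^{-1}c^2k\log(2ck/\epsilon))$ so that
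$$\Lambda\ge26000\,\epsilon^{-1}c^2kg,\qquad\text{where } g=\lceil\log_2(20\Lambda)\rceil\ge1 .$$
Set $K=1280k\Lambda$, and set every $\eta_i$ equal to $\eta=22c/\Lambda$. Then (7) reads $\mathrm{Alg}(e,v)\le\Lambda\cdot\mathrm{Opt}(e,v)$.

**Theorem 1.** *Let $\mathcal A$ be any online algorithm for $k$-Subspace Chasing, and let $\mathcal B$ be $c$-competitive. With these parameters the algorithm pays at most $1+\epsilon$ times as much as $\mathcal A$, and it is locally $O(k\Lambda^2)$-competitive. With the algorithm of [2] as $\mathcal B$, the local ratio is $O(\epsilon^{-2}k^7\log^2(2k/\epsilon))$.*

*Proof.* By Lemma 3 it suffices to prove (6). We use induction on $t-s$, the case $t=s$ being trivial. Fix $(s,t]$ and adopt the notation of Lemma 4(b). By induction, (7) holds whenever $s\le e<v\le t$ and guard $e$ is alive in step $v$.

The idea is as follows. Each marked window can be served by a very cheap path. The death of its guard yields an affine equation that this path violates. The cheap paths of much larger windows nearly satisfy the equation. So each sufficiently separated scale uses up a dimension.

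**Good points:** Let $e\in G$, and let $y^e$ be an optimal path for the window $W_e$, starting from the algorithm's position at the beginning of $W_e$. Its length is less than $w_e/K$. Let $\mu_e$ be the measure on the real line that puts mass $|\Delta y^e_v|$ at $L_{v-1}$ for each step $v$ of $W_e$. Call $\lambda$ *good for $e$* if it lies in the second quarter of the span of $W_e$ and
$$\mu_e([\lambda-r,\lambda+r])\le32r/K\qquad\text{for all } r>0 . \tag{8}$$
The Hardy–Littlewood maximal inequality on the line says that the union of all intervals $I$ with $\mu(I)>\theta|I|$ has length at most $2\mu(\mathbb R)/\theta$. With $\theta=16/K$, it shows that (8) fails on a set of length at most $w_e/8$. So the points good for $e$ have total length at least $w_e/8$.

We claim that no point is good for more than $(2k+1)g$ guards. All good points lie in an interval of length $3\ell$, so the claim gives $\sum_{e\in G}w_e\le72kg\ell$. By Lemma 4(b),
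$$H(s,t)\le2\eta c\sum_{s\le e<t}o(e,t)\le\frac{44c^2}{\Lambda}\cdot290kg\,\ell\le\frac\epsilon2\,\ell ,$$
which is (6). It remains to prove the claim.

**A chain of scales:** Suppose that $\lambda$ is good for more than $(2k+1)g$ guards. Sort their windows by size. By Lemma 4(a), each size is more than twice the previous one. Taking every $g$th guard, we obtain $2k+2$ guards. Denote them by $e_i$, their windows by $(s_i,t_i]$, their sizes by $w_i$, and their optimal paths by $y^i$. Then
$$w_{i+1}>20\Lambda w_i .$$
Let $v$ be the step with $L_{v-1}<\lambda\le L_v$. It belongs to all of these windows. Put $z_i=y^i_v\in\mathcal F_v$. Both $y^i$ and the algorithm start the $i$th window at $x_{s_i}$ and travel at most $w_i$ in it. Therefore
$$|z_i-x_v|\le2w_i\qquad\text{and}\qquad|z_i-x_{e_i}|\le2w_i . \tag{9}$$

**One equation for each scale:** Fix $i\le2k+1$. Let $v_i\le t$ be the last step in which guard $e_i$ is alive, and note that $v_i\ge t_i$. The budget of this guard is $4w_i$, so (7) gives $L_{v_i}-L_{e_i}\le4\Lambda w_i$. With $r=5\Lambda w_i$ we get
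$$[L_{s_i},L_{v_i}]\subseteq[\lambda-r,\lambda+r].$$
For $j>i$ we have $r<w_j/4$, so this interval lies in the interior of the span of the $j$th window. Hence $s_j<s_i$ and $v_i<t_j\le t$. This has two consequences.

- Guard $e_i$ dies in step $v_i+1$, so $\mathrm{Opt}(e_i,v_i+1)>4w_i$.
- For every $j>i$, the path $y^j$ serves all the steps in $(s_i,v_i+1]$. By (8), its cost in these steps is at most $32r/K=w_i/(8k)$.

Apply Lemma 5 to the requests in $(e_i,v_i+1]$ and the point $x_{e_i}$, and call the resulting function $f_i$. The first consequence and (9) give
$$f_i(z_i)>4w_i-2w_i=2w_i . \tag{10}$$
The second consequence bounds both $|f_i(y^j_{e_i})|$ and $|y^j_{e_i}-y^j_v|$ by $w_i/(8k)$. Thus
$$|f_i(z_j)|\le\frac{w_i}{4k}\qquad\text{for } j>i . \tag{11}$$

**The rank argument:** Consider the $(k+1)\times(k+1)$ matrix
$$M_{ij}=\frac{f_i(z_j)-f_i(z_{j+1})}{w_i},\qquad i,j\in\{1,3,\dots,2k+1\}.$$
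Each entry is a linear functional depending on $i$, applied to the vector $z_j-z_{j+1}$. These vectors are parallel to $\mathcal F_v$, so $M$ has rank at most $k$.

By (10) and (11), $M_{ii}>1$ and $|M_{ij}|\le1/(2k)$ for $j>i$. For $j<i$ we have $j+1\le i-1$, so (9) and the Lipschitz property give
$$|M_{ij}|\le\frac{4w_{i-1}}{w_i}<\frac1{5\Lambda}\le\frac1{2k}.$$
So $M$ is strictly diagonally dominant and has rank $k+1$. This contradiction proves the claim. □

In *Lazy Subspace Chasing* [1], a request is an affine subspace $\mathcal F$ with a slope $\gamma\ge0$. The algorithm may move anywhere, and pays its movement plus $\gamma$ times its distance from $\mathcal F$. Local competitiveness is defined as before, using these costs. The lifting below is a linear variant of the epigraph reduction in [6].

**Corollary 1.** *Lazy Subspace Chasing in $\mathbb R^d$ has a deterministic locally $O(d^7\log^2 2d)$-competitive algorithm.*

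*Proof.* Run the algorithm of Theorem 1 in $\mathbb R^d\times\mathbb R^d$ with $k=d$ and $\epsilon=1$, starting at $(x_0,0)$. Given $(\mathcal F,\gamma)$, let $\Pi$ be the orthogonal projection onto $\mathcal F$. If $\gamma>1$, request $\mathcal F\times\{0\}$. Otherwise request $\{(p,\gamma(p-\Pi p)):p\in\mathbb R^d\}$ and then $\mathbb R^d\times\{0\}$. In either case the simulation ends at a point $(p',0)$, and we move to $p'$.

In the first case we pay exactly what the simulation pays. In the second case let $(p,\gamma(p-\Pi p))$ be the intermediate point. Our penalty is at most $\gamma|p-\Pi p|+|p-p'|$, which is at most twice the simulation's last move. So we always pay at most three times the simulated cost.

An offline lazy solution can serve the simulated requests by making round trips, at no more than twice its lazy cost. Both comparisons hold on every window, so the local ratio grows by a factor of at most 6. □

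## 4 Convex Body Chasing

In this section the requests are arbitrary. The analogue of Lemma 5 now gives only $f\le D$, so the rank argument is not available. We instead count scales directly, and let the parameter of a guard decrease with its age.

**Parameters:** Let $K=1$, and let $m_i=2^{2^i}$ for $i\ge0$. For $a\ge1$, let $i$ be the least index with $a\le m_i$, and set
$$\eta_a=\frac{\epsilon}{2000\,c\,2^i(i+1)^2}.$$

**Theorem 2.** *Let $\mathcal A$ be any online algorithm for Convex Body Chasing, and let $\mathcal B$ be $c$-competitive. With these parameters the algorithm pays at most $1+\epsilon$ times as much as $\mathcal A$. On every window, with $n=\max\{t-s,4\}$,*
$$\mathrm{Alg}(s,t)\le O\!\left(\epsilon^{-1}c^2\log n\,(\log\log n)^2\right)\cdot\mathrm{Opt}(s,t).$$
*With the algorithm of [14] as both $\mathcal A$ and $\mathcal B$, we have $c=d$, and the overall competitive ratio is at most $(1+\epsilon)d$.*

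*Proof.* By Lemma 3 it again suffices to prove (6).

Consider a window $(s,t]$ with at most $m$ steps and cost $\ell>0$, in the notation of Lemma 4(b). The windows with $w_e\le\ell/m$ have total size at most $\ell$. The other guards in $G$ have windows of size in $(\ell/m,2\ell]$. By Lemma 4(a), each point lies in the first halves of at most $\log_2m+2$ of their spans. So their total size is at most $6\ell(\log_2m+2)$, and
$$\sum_{s\le e<t}o(e,t)\le(54+24\log_2m)\,\mathrm{Alg}(s,t). \tag{12}$$
This also holds when $\ell=0$, since then every term is zero.

Now take any window $(s,t]$ and fix $i$. Split the guards in $[s,t)$ into consecutive blocks of $m_i$ guards, the last block possibly shorter. For the block starting at $b$, apply (12) to the window $(b,\min\{t,b+2m_i\}]$. Each step lies in at most two of these windows, so
$$\sum_{s\le e<t}o\big(e,\min\{t,e+m_i\}\big)\le2\big(54+24(2^i+1)\big)\mathrm{Alg}(s,t)\le204\cdot2^i\,\mathrm{Alg}(s,t).$$
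Guard $e$ uses the parameter $\eta_{m_i}$ only within its first $m_i$ steps. Therefore
$$H(s,t)\le\sum_{i\ge0}2c\,\eta_{m_i}\cdot204\cdot2^i\,\mathrm{Alg}(s,t)=0.204\,\epsilon\cdot\frac{\pi^2}{6}\,\mathrm{Alg}(s,t)\le\frac\epsilon2\,\mathrm{Alg}(s,t).\qquad\square$$

## References

1. A. Antoniadis, N. Barcelo, M. Nugent, K. Pruhs, K. Schewior, and M. Scquizzato. Chasing convex bodies and functions. In *LATIN*, pages 68–81, 2016.
2. C. J. Argue, A. Gupta, and G. Guruganesh. Dimension-free bounds for chasing convex functions. In *COLT*, 2020. arXiv:2005.14058.
3. C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. In *SODA*, 2020. arXiv:1905.11877.
4. N. Bansal, M. Eliáš, G. Koumoutsos, and J. Nederlof. Competitive algorithms for generalized $k$-server in uniform metrics. In *SODA*, 2018.
5. M. Bienkowski, J. Byrka, M. Chrobak, C. Coester, Ł. Jeż, and E. Koutsoupias. Better bounds for online line chasing. In *MFCS*, 2019. arXiv:1811.09233.
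6. S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke. Competitively chasing convex bodies. In *STOC*, pages 861–868, 2019.
7. N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
8. N. Christianson, T. Handina, and A. Wierman. Chasing convex bodies and functions with black-box advice. In *COLT*, 2022. arXiv:2206.11780.
9. A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.
10. A. Daniely and Y. Mansour. Competitive ratio vs regret minimization: achieving the best of both worlds. In *ALT*, 2019.
11. J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 9:293–321, 1993.
12. E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML*, 2009.
13. A. Jacobsen, E. Esposito, H. Qiu, and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.
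14. M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020. arXiv:1905.11968.
15. L. Zhang, W. Jiang, J. Yi, and T. Yang. Smoothed online convex optimization based on Discounted-Normal-Predictor. In *NeurIPS*, 2022.
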